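# The Return on Risk Capital When Every Agent Is Safe

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that accepts a total loss of at most $\epsilon$ can reinvest its winnings, and Roman, Dennis, Critch and Russell showed that against a reciprocating partner these winnings compound exponentially. We determine how far this extends when all $n$ agents must be $\epsilon$-safe. Consider a known finite game, repeated with mixed actions revealed after each round, and a feasible target that gives every agent more than its minimax value. As $\epsilon\to0$, the smallest achievable total shortfall from the target is bounded, of order $\log(1/\epsilon)$, between the orders $\epsilon^{-1/(2n-2)}$ and $\epsilon^{-n(n-1)}$, or infinite. For every $n\ge2$ we construct games attaining each of the two exponents. For two agents exactly seven rates occur, three of them already among Prisoner's Dilemmas.

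**Keywords:** Repeated Games; Safety; Cooperation; Social Dilemmas; Lower Bounds

## 1 Introduction

A designer may want an agent to cooperate, yet insist that no partner can push its total payoff more than $\epsilon$ below what it could guarantee alone. Roman, Dennis, Critch and Russell [10] argue that this insistence is cheap. The agent treats $\epsilon$ as *risk capital*, stakes it on a small probability of cooperating, and stakes the proceeds again. Against a cooperation-promoting partner, it reaches full cooperation after on the order of $\log(1/\epsilon)$ rounds.

The partner in that analysis has no safety requirement of its own. If the method is attractive, however, every designer will use it, and each agent's income must then come from risks that the others can afford. This situation is examined in [10] only through experiments on two games. We ask what the best possible policies achieve in an arbitrary finite game.

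As in the cooperation-promoting beliefs of [10], we let agents observe past mixed actions. The game is known, and we fix a feasible payoff target strictly above every agent's minimax value. The *price of safety* $\mathcal L(\epsilon)$ is the least total shortfall from that target when all agents are $\epsilon$-safe. We prove that every such game with $n\ge2$ players satisfies exactly one of the following as $\epsilon\to0$:

1. $\mathcal L(\epsilon)=O(1)$;
2. $\mathcal L(\epsilon)=\Theta(\log(1/\epsilon))$;
3. $\mathcal L(\epsilon)=\Omega(\epsilon^{-1/(2n-2)})$ and $\mathcal L(\epsilon)=O(\epsilon^{-n(n-1)})$;
4. $\mathcal L(\epsilon)=\infty$ for all small $\epsilon$.

Both exponents are attained for every $n$, and neither depends on the number of actions. So when exponential returns fail, they fail by a power of $1/\epsilon$. Every positive rational number is the exponent of some game. For two players we find the complete list of rates:
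$$1,\qquad \log(1/\epsilon),\qquad \epsilon^{-1/2},\qquad \epsilon^{-1},\qquad \epsilon^{-1}\log(1/\epsilon),\qquad \epsilon^{-2},\qquad \infty .$$

The lower bounds allow policies that know the horizon and use public and private randomness. The upper bounds use policies that choose their mixed actions deterministically and are safe for all horizons at once.

### 1.1 Literature Review

McCracken and Bowling [5] studied $\epsilon$-safe strategies, and Ganzfried and Sandholm [2] characterized safe play in repeated zero-sum games through accumulated winnings. Our capital accounts adapt their idea. The closest result to ours is Proposition 5 of [10], described above.

Müller et al. [6] combine constant worst-case loss with low regret against a single opponent. Powers and Shoham [7] and Tossou et al. [14] seek both safety and good self-play, but allow a total safety loss that grows with the horizon. We know of no earlier classification of the cost of imposing a small total loss limit on every player.

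Gradual cooperation appears in biology [9], in the economics of relationships [16], and in exchange without enforcement [4, 12]. Salizzoni et al. [11] sustain cooperation by accumulating refundable deposits. These works concern evolutionary success or incentives to deviate, whereas our constraint is worst-case exposure.

Several of our tools are borrowed. Bounding growth by prices goes back to von Neumann [15]. Induction on the set of coordinates that can be made large is standard for vector addition systems [3, 8]. We handle randomization with Snell's envelope [13]. The form of our conclusion resembles the classification of partial-monitoring games [1].

### 1.2 Paper Outline

Section 2 defines the price of safety. Section 3 develops a method for lower bounds, and Section 4 a method for upper bounds. Section 5 proves the four alternatives. Section 6 constructs games attaining the extreme exponents, and Section 7 classifies two-player games.

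## 2 Mathematical Preliminaries

A game has players $N=\{1,\dots,n\}$, $n\ge2$, finite action sets, and a payoff vector $u$, extended multilinearly to profiles $x$ of mixed actions. The *minimax value* of player $i$ is $v_i=\max_{x_i}\min_{x_{-i}}u_i(x_i,x_{-i})$. We shift and scale payoffs so that $v_i=0$ and $|u_i|\le1$. Scaling changes none of our rates, so examples will be left unscaled.

The *risk* of a mixed action is
$$r_i(x_i)=-\min_{a_{-i}}u_i(x_i,a_{-i})\in[0,1],$$
where $a_{-i}$ ranges over pure profiles. Risk is convex, and an action is *safe* if its risk is zero. Vector inequalities are coordinatewise, so $u(x)\ge-r(x)$. We write $\mathbf 1_W$ for the indicator of $W\subseteq N$, and $\mathbf 1=\mathbf 1_N$.

**Throughout, a game comes with a target $w$ in the convex hull of its payoff vectors such that $\omega:=\min_iw_i>0$.**

Each round $t=0,1,\dots$ may begin with a public random signal. The players then simultaneously choose mixed actions, possibly by independent private lotteries. Afterwards, these mixed actions and the pure actions sampled from them are announced. A *policy* maps the public history to a lottery. Let $\mathcal F_t$ be the public information when round-$t$ choices are made, and let $x_{i,t}$ be the mean of player $i$'s lottery. The expected payoff given $\mathcal F_t$ is then $u(x_t)$.

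A policy of player $i$ is *$\epsilon$-safe for horizon $T$* if $\mathbb E\sum_{t<T}u_i(x_t)\ge-\epsilon$ against all policies of the others. The *price of safety* is
$$\mathcal L(\epsilon)=\sup_{T\ge0}\ \inf_\pi\ \max_i\Big(Tw_i-\mathbb E_\pi\sum_{t<T}u_i(x_t)\Big),$$
where every policy in the profile $\pi$ must be $\epsilon$-safe for horizon $T$. We call the expression in parentheses player $i$'s *shortfall*.

Positive constants $C,\kappa$ and implied constants depend only on the game and target, and may change between uses. We use two standard facts about the cone generated by finitely many vectors $g$.

- **(S1)** If it contains no strictly positive vector, then some nonzero $\lambda\ge0$ has $\lambda\cdot g\le0$ for all $g$.
- **(S2)** If it contains no nonzero nonnegative vector, then $\lambda$ can be chosen strictly positive.

These follow by separating the closed cone from the open positive orthant and from the unit simplex, respectively.

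## 3 Safe Policies

We first show that the actions available at low risk have a finite description.

**Proposition 1.** *There are $\delta\in(0,1]$ and, for each player $i$, finitely many affine maps $\xi$ from $[0,\delta]$ to mixed actions, called paths, such that $\{x_i:r_i(x_i)\le s\}$ is the convex hull of the points $\xi(s)$ for every $s\in[0,\delta]$.*

*Proof.* This set is the polytope cut out of the simplex by the constraints $u_i(x_i,a_{-i})\ge-s$. Each vertex solves one of finitely many nonsingular systems of tight constraints. The solution of such a system is affine in $s$, and is feasible on a closed, possibly empty, subinterval of $[0,1]$.

Choose $\delta$ below all positive endpoints of these intervals. A solution feasible anywhere in $(0,\delta]$ is then feasible throughout $[0,\delta]$. Take these solutions, together with constant maps at the vertices for $s=0$. ∎

A safe policy need not keep track of its risk capital. Even so, a capital account can always be attached to it.

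**Proposition 2.** *Let every policy in a profile be $\epsilon$-safe for horizon $T\ge1$. There is an adapted process $K_0,\dots,K_T$ in $\mathbb R^n_+$, with $K_t\ge r(x_t)$ for $t<T$, such that every stopping time $\sigma\le T$ satisfies*
$$\mathbb EK_\sigma=\epsilon\mathbf 1+\mathbb E\sum_{t<\sigma}u(x_t).\tag{1}$$
*If $\Pr(\sigma<T)\le\omega/2$ and $\mathbb EK_{i,\sigma}\le1$, then player $i$'s shortfall is at least $\omega T/2-1$.*

*Proof.* Fix $i$. Set $Y_T=0$ and
$$Y_t=\max\big\{r_i(x_{i,t}),\ \mathbb E[Y_{t+1}\mid\mathcal F_t]-u_i(x_t)\big\}.$$
Let $\tau$ be the first round in which the first term attains the maximum. Since $-u_i\le r_i$, we have $\tau\le T-1$. Unrolling the recursion gives
$$\mathbb EY_0=\mathbb E\Big[r_i(x_{i,\tau})-\sum_{t<\tau}u_i(x_t)\Big].$$
Suppose the other players follow their policies before $\tau$, and from $\tau$ onwards play a pure profile minimizing $u_i(x_{i,t},\cdot)$. Player $i$'s expected total is then at most $-\mathbb EY_0$. Hence $\mathbb EY_0\le\epsilon$.

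Put $\Delta_t=Y_t+u_i(x_t)-\mathbb E[Y_{t+1}\mid\mathcal F_t]\ge0$ and
$$K_{i,t}=Y_t+\epsilon-\mathbb EY_0+\sum_{t'<t}\Delta_{t'}.$$
Then $K_{i,t}\ge Y_t$, and $K_{i,t}-\sum_{t'<t}u_i(x_{t'})$ is a martingale with mean $\epsilon$. Optional stopping gives (1).

Under the final hypotheses, player $i$'s expected total is at most $\mathbb EK_{i,\sigma}+T\Pr(\sigma<T)\le1+\omega T/2$. ∎

To show that capital grows slowly, we put a price on each player's account. For $\eta\in(0,1]$ and $\gamma\ge0$, an *$(\eta,\gamma)$-price* is a vector $\lambda\ge0$ with $\max_i\lambda_i\ge1$ such that
$$\lambda\cdot r(x)\le\eta\quad\Longrightarrow\quad\lambda\cdot u(x)\le\gamma .$$
A game is *frozen* if it has an $(\eta,0)$-price for some $\eta$.

**Proposition 3.** *(a) In a frozen game, $\mathcal L(\epsilon)=\infty$ for all small $\epsilon$.*

*(b) Let $\beta>0$. If for all small $\eta$ there is an $(\eta,C\eta^{1+\beta})$-price with $\|\lambda\|_1\le C$, then $\mathcal L(\epsilon)=\Omega(\epsilon^{-\beta})$.*

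*Proof.* Take an $(\eta,\gamma)$-price, and suppose that $\epsilon\|\lambda\|_1$ and $\gamma T$ are both at most $\omega\eta/4$. Let $\sigma$ be the first $t<T$ with $\lambda\cdot r(x_t)>\eta$, or $T$ if there is none.

By (1), $\mathbb E[\lambda\cdot K_\sigma]\le\omega\eta/2$. Since $\lambda\cdot K_\sigma>\eta$ whenever $\sigma<T$, we get $\Pr(\sigma<T)\le\omega/2$. A player with $\lambda_i\ge1$ also has $\mathbb EK_{i,\sigma}\le1$, so its shortfall is at least $\omega T/2-1$.

For (a), let $T\to\infty$. For (b), take $\eta=4C\epsilon/\omega$ and $T=\lfloor\omega\eta^{-\beta}/(4C)\rfloor$. ∎

## 4 Cooperation Inducing Schedules

For upper bounds, the players agree on a plan and abandon it if anyone departs from it. A *schedule* is a deterministic sequence of mixed profiles $x_t$. It is *funded* from $k\ge0$ if the capital $k_t=k+\sum_{t'<t}u(x_{t'})$ satisfies $k_t\ge r(x_t)$ in each of its rounds. Capital then never becomes negative, and increasing $k$ keeps the schedule funded.

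Put $H=3(n+1)$. For a vector $\rho\ge0$ of risk limits, define
$$V(\rho)=\operatorname{conv}\big(\{0\}\cup\{u(x):r(x)\le\rho\}\big).$$

**Proposition 4.** *(a) Let $z\in V(\rho)$, let $L$ be a positive integer, and suppose $k\ge H\rho$ and $k+Lz\ge H\rho$. Some schedule of at most $(n+1)L$ rounds, with risks at most $\rho$, is funded from $k$ and ends with capital at least $k+Lz-(n+1)\rho$.*

*(b) Fix $\kappa>0$. Suppose that for all small $\epsilon$, a schedule of length $L(\epsilon)$ is funded from $\epsilon\mathbf 1$ and ends with capital at least $\kappa\mathbf 1$. Then $\mathcal L(\epsilon)=O(L(\epsilon))$.*

*Proof.* (a) By Carathéodory's theorem, $z=\sum_{j=1}^{n+1}\theta_ju(y^j)$ with $r(y^j)\le\rho$, $\theta_j\ge0$ and $\sum_j\theta_j\le1$. In block $\ell=1,\dots,L$, play $y^j$ once for each $j$ with $\lceil\ell\theta_j\rceil>\lceil(\ell-1)\theta_j\rceil$.

During block $\ell+1$, the number of plays of $y^j$ so far lies in $[\ell\theta_j,\ell\theta_j+2]$. Since $u(y^j)\ge-\rho$, capital is at least $k+\ell z-2(n+1)\rho\ge\rho$. At the end the number of plays lies in $[L\theta_j,L\theta_j+1]$, which gives the final bound.

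(b) For $\epsilon\le\kappa/2$, a constant number of repetitions of the schedule reaches capital $H\mathbf 1$. Continue forever with the construction in (a), taking $z=w$, $\rho=\mathbf 1$ and $\sum_j\theta_j=1$. During block $\ell+1$, this continuation has used at most $\ell+2(n+1)$ rounds and earned at least $\ell w-2(n+1)\mathbf 1$. Every shortfall is therefore $O(L(\epsilon))$ at every horizon.

Let each player follow this infinite schedule until an announced mixed action differs from it, and play safely afterwards. If the first departure is in round $t$, a player $i$ using this policy has total payoff at least $k_{i,t}-\epsilon-r_i(x_{i,t})\ge-\epsilon$. Without a departure, the total is $k_{i,T}-\epsilon\ge-\epsilon$. Thus the policy is $\epsilon$-safe for every horizon. ∎

## 5 Trade-Off Between Cooperation and Mutual Safety

Capital compounds when some group can profit to first order in its own risks. If no such group exists, the players can be arranged in layers, each gaining to first order only from earlier layers. Any feedback then needs two players to take risks at once, which forces a polynomial delay.

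**Proposition 5.** *Either $\mathcal L(\epsilon)=O(1)$, or $\mathcal L(\epsilon)=\Theta(\log(1/\epsilon))$, or $\mathcal L(\epsilon)=\Omega(\epsilon^{-1/(2n-2)})$.*

*Proof.* Call $W\subseteq N$ *fast* if, for all small $\epsilon$, some schedule of length $O(\log(1/\epsilon))$ is funded from $\epsilon\mathbf 1$, earns each member of $W$ at least $1$, and uses only safe actions outside $W$. Call $W$ *instant* if the length can be $O(1)$. The empty set is both.

Repeating such a schedule gives $W$ any constant amount of capital. Fixing one small value of $\epsilon$ also gives a schedule of constant length, which we call a *refill*. A refill is funded whenever the members of $W$ hold capital $1$. It earns each of them at least $1$ and costs the others nothing.

Let $W$ be maximal among fast sets, or among instant sets, and put $U=N\setminus W$. Then
$$u_i(x)=0\quad\text{for all }i\in U\text{ whenever all of }U\text{ plays safely.}\tag{2}$$
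Indeed, these payoffs are nonnegative. If one were positive, $W$ could save a large constant and then pay for $\lceil1/u_i(x)\rceil$ plays of $x$. This would allow $i$ to be added to $W$.

Fix pure actions for $W$ and a path $\xi_i(s_i)$ for each $i\in U$. By (2) and multilinearity, the payoff vector restricted to $U$ has the form
$$\sum_{i\in U}s_ib^i+O\Big(\sum_{i,j\in U,\ i\ne j}s_is_j\Big).\tag{3}$$
Let $B_i$ be the finite set of vectors $b^i$ arising in this way. If $s_i=r_i(x_i)\le\delta$ for all $i\in U$, Proposition 1 shows that the restriction of $u(x)$ to $U$ is a convex combination of expressions (3).

*The logarithmic lower bound.* If $N$ is instant, Proposition 4(b) gives $\mathcal L=O(1)$. Otherwise take a maximal instant set. For every $x$,
$$\sum_{i\in U}u_i(x)\le C\sum_{i\in U}r_i(x_i).$$
This follows from (3) when these risks are at most $\delta$, and from $|u_i|\le1$ otherwise. By (1), $\mathbb E\sum_{i\in U}K_{i,t}\le n\epsilon(1+C)^t$. This remains at most $1$ up to a horizon $T=\Omega(\log(1/\epsilon))$. Proposition 2 with $\sigma=T$ gives $\mathcal L=\Omega(\log(1/\epsilon))$. If $N$ is fast, Proposition 4(b) matches this bound.

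*The polynomial lower bound.* Suppose $N$ is not fast, and take a maximal fast set $W$. We claim:

> **(∗)** For every nonempty $J\subseteq U$, some nonzero $\lambda^J\ge0$ supported in $J$ satisfies $\lambda^J\cdot b\le0$ for all $b\in\bigcup_{i\in J}B_i$.

Otherwise (S1) gives a convex combination of these vectors whose coordinates in $J$ are all at least some $\kappa>0$. For $b\in B_i$, the vector $sb$ is the payoff to $U$ at a profile where $i$ risks at most $s$ and the rest of $U$ plays safely. So for each $s\le\delta$, the set $V(\mathbf 1_W+s\mathbf 1_J)$ contains a vector that is at least $\kappa s$ on $J$, at least $-1$ on $W$, and nonnegative elsewhere.

Put $L=\lceil2H/\kappa\rceil$, and first bring the members of $W$ to capital $H+L$. Whenever the members of $J$ hold $Hs$, Proposition 4(a) adds at least $Hs$ to their capital in $O(1)$ rounds. A constant number of refills then restores $W$. Start at $s=\epsilon/H$, double $s$ until it reaches $\delta$, and finish with a constant number of steps at $s=\delta$. This makes $W\cup J$ fast, a contradiction that proves (∗).

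Now set $J_0=U$ and $J_{\ell+1}=J_\ell\setminus\operatorname{supp}\lambda^{J_\ell}$, stopping at the empty set. Scale each $\lambda^{J_\ell}$ so that its nonzero entries are at least $1$. Let $\ell(i)$ be the index of the support containing $i$. Every index is at most $n-1$, and at most one player has index $n-1$. Hence $\ell(i)+\ell(j)\le2n-3$ for $i\ne j$.

For small $h>0$, put
$$\lambda=\sum_\ell h^\ell\lambda^{J_\ell},\qquad\eta=h^{2n-2}.$$
If $\lambda\cdot r(x)\le\eta$, then $s_i\le\eta h^{-\ell(i)}\le\delta$ for $i\in U$. For $b\in B_i$, the terms of $\lambda\cdot b$ with $\ell\le\ell(i)$ are nonpositive by (∗). Thus
$$s_i\,\lambda\cdot b\le Cs_ih^{\ell(i)+1}\le Ch\eta,\qquad s_is_j\le\eta^2h^{-(2n-3)}=h\eta\quad(i\ne j).$$
By (3), $\lambda$ is an $(\eta,Ch\eta)$-price. Proposition 3(b) applies with $\beta=1/(2n-2)$. ∎

We next show that freezing is the only obstacle to a finite price. In any other game, growth can be found by linear programming, and the degrees of the determinants involved limit how slow it can be.

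**Proposition 6.** *If the game is not frozen, then $\mathcal L(\epsilon)=O(\epsilon^{-n(n-1)})$.*

*Proof.* For $W\subsetneq N$ and $0<s\le\delta$, put $\rho_W=\mathbf 1_W+s\mathbf 1_{N\setminus W}$. Let $M_W(s)$ be the matrix whose columns are the payoff vectors obtained when $W$ plays pure actions and the others play points $\xi(s)$ of their paths. Its entries are polynomials in $s$ of degree at most $n-|W|$. Its columns generate the same cone $G_W(s)$ as $V(\rho_W)$, and this cone grows with both $W$ and $s$.

*Feasibility.* Each $G_W(s)$ contains a vector whose restriction to $N\setminus W$ is nonnegative and nonzero. Otherwise (S2), applied to those coordinates, would give an $(s,0)$-price after scaling.

Consequently there is a chain $\emptyset=W_0\subset W_1\subset\dots\subset W_n=N$, adding one player at a time, for which every system
$$M_{W_{j-1}}(s)\,\theta\ge\mathbf 1_{W_j},\qquad\theta\ge0\tag{4}$$
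is solvable. To extend the chain, take the vector just found in $G_{W_{j-1}}(s)$, add a new player on whom it is positive, and rescale. Then repair its coordinates in $W_{j-1}$ by adding a large multiple of the vector from the previous step.

*Size of solutions.* A solvable system $M\theta\ge y$, $\theta\ge0$ has a vertex solution. Its nonzero entries are $B^{-1}y'$, for a nonsingular $m\times m$ submatrix $B$ of $M$ and a subvector $y'$ of $y$.

When $B$ comes from $M_W(s)$, its determinant is one of finitely many nonzero polynomials, of degree at most $m(n-|W|)$. After decreasing $\delta$, we therefore have
$$|\det B|\ge\kappa s^{m(n-|W|)}.\tag{5}$$
By Cramer's rule, (4) has a solution with $\|\theta\|_1=O(s^{-n(n-1)})$ for every $j\ge2$. For $j=1$ the same argument only gives exponent $n^2$, so this step needs more care. Set $s=\epsilon/(H+n(n+1))$ and distinguish three cases.

*Case 1: some profile of safe actions has a nonzero payoff vector.* This vector is nonnegative and independent of $s$. Use it for the first step, beginning the chain with a player to whom it pays a positive amount.

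*Case 2: $G_\emptyset(s)$ contains no strictly positive vector.* By (S1), some nonzero $\mu\ge0$ has nonpositive inner product with every column. Any solution of (4) for $j=1$ can use only columns orthogonal to $\mu$. Deleting the other columns leaves a matrix of rank at most $n-1$. Hence $m\le n-1$ in (5), and again $\|\theta\|_1=O(s^{-n(n-1)})$.

In either case we obtain an integer $L=O(s^{-n(n-1)})$ and vectors $z^j\in V(\rho_{W_{j-1}})$ with $Lz^j\ge\mathbf 1_{W_j}$. Apply Proposition 4(a) to $z^1,\dots,z^n$ in turn, each for $2HL$ blocks. After stage $j$, members of $W_j$ hold at least $2H-(n+1)\ge H$. Everyone else holds at least $\epsilon-j(n+1)s\ge Hs$. Thus every stage is funded, and the final capital is at least $H\mathbf 1$.

*Case 3: neither of the above holds.* For each $s'\in[s,\delta]$, the system $M_\emptyset(s')\theta\ge s'\mathbf 1$, $\theta\ge0$ is solvable. All entries of the matrix are $O(s')$, because safe profiles pay zero. The numerators in Cramer's rule are therefore $O((s')^m)$, and (5) gives
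$$\|\theta\|_1=O\big((s')^{m-mn}\big)=O\big((s')^{-n(n-1)}\big).$$
By Proposition 4(a), capital rises from $Hs'\mathbf 1$ to $2Hs'\mathbf 1$ in $O((s')^{-n(n-1)})$ rounds. Summing over $s'=s,2s,4s,\dots$, we reach $H\delta\mathbf 1$ in $O(s^{-n(n-1)})$ rounds.

In all three cases, Proposition 4(b) completes the proof. ∎

Propositions 3(a), 5 and 6 together establish the four alternatives in the introduction.

## 6 Games with Slow Returns

To show that neither exponent can be improved, we use *project games*. Each player may abstain, betray, or join one of finitely many projects. If anyone betrays, those who joined a project receive $-1$ and the rest receive $0$. Payoffs without betrayal are specified below. They are always at least $-1$, and are nonnegative for a player who abstains. It follows that $v_i=0$, and that $r_i(x_i)$ is exactly the probability that $i$ joins a project.

### 6.1 Supply Games

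A *supply game* has one project and a nonempty set $P_i\subseteq N$ of suppliers for each player $i$. Without betrayal, player $i$ receives $1$ if all its suppliers join, and $0$ otherwise. The target is $w=\mathbf 1$.

**Proposition 7.** *For every $n\ge2$, some $n$-player supply game has $\mathcal L(\epsilon)=\Theta(\epsilon^{-1/(2n-2)})$. For every rational $\beta>0$, some supply game has $\mathcal L(\epsilon)=\Theta(\epsilon^{-\beta})$.*

*Proof.* Suppose the players have levels $\ell_i\in(0,1]$, at least one equal to $1$, with
$$\sum_{j\in P_i}\ell_j=\ell_i+\beta\qquad\text{for all }i.$$
Suppose also that those of level below $1$ can be ordered so that each is supplied only by earlier players and players of level $1$. We show that $\mathcal L=\Theta(\epsilon^{-\beta})$.

For the lower bound, put $\lambda_i=\eta^{1-\ell_i}$. If $\lambda\cdot r(x)\le\eta$, then $r_i\le\eta^{\ell_i}$ for all $i$, so $u_i\le\eta^{\ell_i+\beta}$. Thus $\lambda$ is an $(\eta,n\eta^{1+\beta})$-price.

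For the upper bound, nobody betrays, so no capital is ever lost. Treat the players of level below $1$ in order. If each supplier $j$ of $i$ joins with probability $\epsilon^{\ell_j}$, then $i$ acquires capital $\epsilon^{\ell_i}$ in $\lceil\epsilon^{-\beta}\rceil$ rounds.

Once every player holds $s^{\ell_i}$, where $s\le1$, all join with these probabilities for $\lceil s^{-\beta}\rceil$ rounds. Each then holds at least $2s^{\ell_i}\ge(2s)^{\ell_i}$. Repeated doubling reaches capital $\mathbf 1$ in $O(\epsilon^{-\beta})$ rounds.

For the first statement, take $\beta=1/(2n-2)$ and $\ell_i=1-(i-1)\beta$. Let $P_1=\{n-1,n\}$, and $P_i=\{i-1\}$ for $i\ge2$.

For the second, write $\beta=p/q$ in lowest terms. For $0\le j\le q$, let $\ell_j\in(0,1]$ be congruent to $-j\beta$ modulo $1$. For $j\ge1$, the number $m_j=\ell_j+\beta-\ell_{j-1}$ is an integer between $0$ and $\lceil\beta\rceil$. Take players $0,\dots,q-1$ with these levels, and $\lceil\beta\rceil$ extra players of level $1$. For $1\le j<q$, player $j$ is supplied by player $j-1$ and $m_j$ extras. Player $0$ and every extra are supplied by player $q-1$ and $m_q$ extras. ∎

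### 6.2 Relay Games

Requiring all $n$ players to join at once makes gains of order $\epsilon^n$. This alone causes a delay of only $\epsilon^{-(n-1)}$. To multiply the exponent by $n$, we make each attempt at a project cost a fee, which can be earned only by completing the previous project.

The *relay game* has $n$ projects. Without betrayal, payoffs are the sum of the following terms.

- For $j<n$, if player $j$ joins project $j+1$, it pays $1$ to player $n$.
- For $j<n$, if everyone joins project $j$, player $n$ pays $1$ to player $j$.
- If everyone joins project $n$, every player receives $2$.

The target is the payoff vector when everyone joins project $n$. It is strictly positive and maximizes total welfare.

**Proposition 8.** *For every $n\ge2$, the relay game has $\mathcal L(\epsilon)=\Theta(\epsilon^{-n(n-1)})$.*

*Proof.* Suppose all risks are at most $\eta$, and that $h=\eta^{n-1}\le1/(4n)$. Let $q_j$ be the probability that everyone joins project $j$. For $j<n$, let $f_j$ be the probability that player $j$ joins project $j+1$. The payoff rules give
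$$u_j\le q_j-f_j+2q_n\quad(j<n),\qquad\sum_iu_i\le2nq_n.$$
Independence gives $q_1\le\eta^n$ and $q_{j+1}\le hf_j$. Hence
$$\sum_{j<n}h^{n-j}u_j\le\sum_{j<n}\big(h^{n-j}q_j-h^{n-j-1}q_{j+1}\big)+2nhq_n\le h^{n-1}q_1-\tfrac12q_n.$$
Set $\lambda_j=1+4nh^{n-j}$ for $j<n$, and $\lambda_n=1$. If $\lambda\cdot r(x)\le\eta$, all risks are indeed at most $\eta$, and
$$\lambda\cdot u(x)\le4nh^{n-1}q_1\le4n\,\eta^{1+n(n-1)}.$$
Proposition 3(b) gives the lower bound.

For the upper bound, let $y^j$ be the profile in which each player joins project $j$ with probability $s$ and otherwise abstains. For $j<n$, player $j$ receives $s^n$ from player $n$ under $y^j$, and pays it $s$ under $y^{j+1}$. These transfers cancel in the sum
$$\sum_{j=1}^ns^{(j-1)(n-1)}u(y^j)=2s^{1+n(n-1)}\mathbf 1.$$
This vector is strictly positive for arbitrarily small $s$, so the game is not frozen. Proposition 6 applies. ∎

Thus three safe agents can face a price of order $\epsilon^{-6}$, and four a price of order $\epsilon^{-12}$, although they can eventually reach the target from any positive capital.

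## 7 Two-Player Games

With two players we can determine the rate of every game. We begin with the dilemmas of the kind studied in [10].

### 7.1 Prisoner's Dilemma and Stag Hunt

Write $\mathsf T,\mathsf R,\mathsf P,\mathsf S$ for the temptation, reward, punishment and sucker payoffs of a symmetric two-action game.

**Proposition 9.** *Suppose $\mathsf R>\mathsf P>\mathsf S$ and $\mathsf T\ge\mathsf P$, and let the target be mutual cooperation. For small $\epsilon$,*
$$\mathcal L(\epsilon)=\begin{cases}\Theta(\log(1/\epsilon))&\text{if }\mathsf T+\mathsf S>2\mathsf P,\\ \Theta(1/\epsilon)&\text{if }\mathsf T+\mathsf S=2\mathsf P,\\ \infty&\text{if }\mathsf T+\mathsf S<2\mathsf P.\end{cases}$$

*Proof.* The minimax value is $\mathsf P$. Cooperating with probability $\alpha_i$ has risk $(\mathsf P-\mathsf S)\alpha_i$, and the shifted payoffs satisfy
$$u_1+u_2=(\mathsf T+\mathsf S-2\mathsf P)(\alpha_1+\alpha_2)+2(\mathsf R+\mathsf P-\mathsf T-\mathsf S)\alpha_1\alpha_2.$$
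Since $u_1+u_2\le C(r_1+r_2)$, the logarithmic lower bound in the proof of Proposition 5 applies. In the second case, $(1,1)$ is an $(\eta,C\eta^2)$-price. In the third it is an $(\eta,0)$-price for small $\eta$.

For the upper bounds, let both players risk their common capital $k$ while it is small. Each earns at least $\kappa k$ per round in the first case, and at least $\kappa k^2$ in the second. Doubling the capital takes $O(1)$ and $O(1/k)$ rounds respectively. ∎

Both games tested in [10] belong to the first case. The Prisoner's Dilemmas with $(\mathsf T,\mathsf R,\mathsf P,\mathsf S)=(4,3,2,0)$ and $(5,4,3,0)$ belong to the second and third.

### 7.2 Matrix Games

**Proposition 10.** *In every two-player game, $\mathcal L(\epsilon)$ is bounded, is infinite for all small $\epsilon$, or has one of the orders*
$$\log(1/\epsilon),\qquad\epsilon^{-1/2},\qquad\epsilon^{-1},\qquad\epsilon^{-1}\log(1/\epsilon),\qquad\epsilon^{-2}.$$
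*All seven possibilities occur.*

*Proof.* We use the notation from the proof of Proposition 5. If $N$ is fast, the price is bounded or logarithmic, so assume it is not.

Since $w_2>0$, some pure profile $a$ has $u_2(a)>0$. Let player 1 play $a_1$, and let player 2 play $a_2$ with probability $s$ and a safe action otherwise. This profile has
$$r_2\le s,\qquad u_2\ge s\,u_2(a).\tag{6}$$
If $\{1\}$ were fast, then (3) and (∗) would give $u_2\le0$ whenever $r_2\le\delta$, contradicting (6). By symmetry, only the empty set is fast.

By (2), each pair of paths therefore has payoff
$$u(\xi_1(s_1),\xi_2(s_2))=s_1b+s_2c+s_1s_2d,\qquad b,c,d\in\mathbb R^2.$$
Call such a pair a *mode*. Safety of the actions $\xi_i(0)$, together with (∗), gives
$$b_1\le0\le b_2,\qquad c_2\le0\le c_1.$$
Also by (∗), the cone $G$ generated by all the vectors $b$ and $c$ contains no strictly positive vector. The case analysis below uses only these properties. By Proposition 1, it suffices to check payoff inequalities at small risks on the modes. We need two preliminary observations.

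*Sponsoring.* Suppose that for each small $s$, some profile has $r_2\le s$, $u_2\ge0$ and $u_1\ge\kappa s$. Then from capital $(1,\epsilon)$ both players reach a positive constant in $O(1/\epsilon)$ rounds. Indeed, when player 2 holds $s$, use that profile for $O(1/s)$ rounds to earn player 1 the amount $L=\lceil1/u_2(a)\rceil$. Then play (6) for $L$ rounds. Player 2 now holds at least $2s$, and player 1 still holds at least $1$.

*An exchange inequality.* Suppose every mode has $b_2=0$, and no mode has both $b=0$ and $c_2=0<d_2$. Fix a sufficiently large constant $D\ge1/\delta$. For $s_1\le1/D$ and $s_2\le\eta\le\delta$, every mode satisfies $u_2+D\eta s_1b_1\le s_2c_2/2$, for the following reasons.

- If $c_2<0$, then $s_1d_2\le-c_2/2$.
- If $c_2=0$ and $b\ne0$, then $b_1<0$, so $s_2d_2+D\eta b_1\le0$.
- If $c_2=0$ and $b=0$, then $d_2\le0$.

Adding the remaining terms of $D\eta u_1$ gives
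$$D\eta u_1+u_2\le s_2\big(c_2/2+D\eta c_1\big)+C\eta^2s_1.\tag{7}$$

**Case 1: some $b$ or $c$ is nonnegative and nonzero.** Exchanging the players if necessary, some mode has $c=(c_1,0)$ with $c_1>0$. Call it the *gift mode*. Every mode has $b_2=0$, since otherwise $G$ would contain a strictly positive vector. Hence $u_1\le Cs_2$ and $u_2\le Cs_1s_2$ at small risks.

*Case 1a: some mode has $b=0$ and $c_2=0<d_2$.* The rate is $\epsilon^{-1/2}$. The lower bound holds because $(\sqrt\eta,1)$ is an $(\eta,C\eta^{3/2})$-price.

For the upper bound, put $\rho(s)=(s,s^2)$. Average this mode at $(s,s^2)$ with the gift mode at $(0,s^2)$. For small $s$, this gives $z\in V(\rho(s))$ with $z\ge\kappa s\rho(s)$. Starting with $s=\sqrt{\epsilon/H}$, the gift mode brings capital to at least $H\rho(s)$ in $O(1/s)$ rounds. Proposition 4(a) then takes it from $H\rho(s)$ to $H\rho(2s)$ in $O(1/s)$ rounds, and we repeat.

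*Case 1b: no such mode exists.* The rate is $\epsilon^{-1}$. By (7), $(D\eta,1)$ is an $(\eta,C\eta^2)$-price. For the upper bound, the gift mode at $(0,\epsilon)$ brings player 1 to capital $1$ in $O(1/\epsilon)$ rounds. Sponsoring with the same mode finishes.

**Case 2: no $b$ or $c$ is nonnegative and nonzero.** We use a planar fact. If a finitely generated cone contains no strictly positive vector and has no nonzero nonnegative generator, then it meets $\mathbb R^2_+$ only at zero. For if it contained $(1,0)$, no generator could have a positive second coordinate, so some generator would be a positive multiple of $(1,0)$. The same holds for $(0,1)$.

By this fact and (S2), some $\lambda\ge\mathbf 1$ is nonpositive on $G$. At small risks,
$$\lambda\cdot u\le Cs_1s_2,\tag{8}$$
so $\mathcal L=\Omega(1/\epsilon)$. This is tight whenever $V(s\mathbf 1)$ contains a vector at least $\kappa s^2\mathbf 1$ for all small $s$, because doubling then takes $O(1/s)$ rounds.

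Let $I$ be the set of $\theta\in[0,1]$ for which $(\theta,1-\theta)$ is nonpositive on $G$. It is a closed interval meeting $(0,1)$.

*Case 2a: $I$ is a single point.* Tight constraints prevent moving $\theta$ in either direction. So $G$ has generators pointing both ways along the line $\lambda^\perp$.

Suppose some mode has $\lambda\cdot b=\lambda\cdot c=0<\lambda\cdot d$. Its payoff at $(s,s)$ is $\kappa s^2\mathbf 1$ plus a vector of length $O(s)$ in $\lambda^\perp$. We can cancel the latter with a bounded nonnegative multiple of some $sg\in V(s\mathbf 1)$, where $g$ is one of those generators. After dividing by a constant we obtain the required vector in $V(s\mathbf 1)$, so the rate is $\epsilon^{-1}$.

Otherwise, each mode has $\lambda\cdot b<0$, $\lambda\cdot c<0$ or $\lambda\cdot d\le0$. Then $\lambda\cdot u\le0$ at small risks, and the game is frozen.

In the remaining cases $I$ has an interior point, giving a strictly positive vector $\nu=(\theta,1-\theta)$. Every nonzero generator $g$ of $G$ has $\nu\cdot g<0$, since a nonzero affine function that is nonpositive on $I$ cannot vanish in its interior. Call a mode *free* if $b=c=0$. Let $Q$ be the cone generated by all the $b$ and $c$, together with the vectors $d$ of the free modes.

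*Case 2b: $Q$ contains a strictly positive vector.* Each generator $g$ of $Q$ has $s^2g\in V(s\mathbf 1)$. Hence $V(s\mathbf 1)$ contains a vector at least $\kappa s^2\mathbf 1$, and the rate is $\epsilon^{-1}$.

*Case 2c: $Q$ contains no strictly positive vector, but some free mode has $d\ge0$, $d\ne0$.* The rate is $\epsilon^{-1}\log(1/\epsilon)$. We may assume $d=(d_1,0)$ with $d_1>0$.

Play this mode at $(\min\{k_1,\delta\},\epsilon)$, where $k_1$ is player 1's current capital. Each round multiplies $k_1$ by $1+d_1\epsilon$ until it reaches $\delta$, and afterwards adds $d_1\delta\epsilon$. It reaches $1$ in $O(\epsilon^{-1}\log(1/\epsilon))$ rounds. Sponsoring with the same mode at $(\delta,s)$ completes the upper bound.

For the lower bound, no generator of $Q$ has a positive second coordinate. Moreover, $c_2=0$ implies $c=0$ throughout Case 2. So (7) applies, and its first term is nonpositive for small $\eta$. Thus
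$$D\eta u_1+u_2\le C\eta^2r_1\qquad\text{when }r_1\le1/D,\ r_2\le\eta.\tag{9}$$

Put $\eta=8\epsilon/\omega$ and $T=\lfloor\log(1/\epsilon)/(2C\eta)\rfloor$, with $C$ as in (8). Let $\sigma$ be the first $t<T$ at which one of the two risk limits in (9) fails, or $T$ if there is none.

By (1) and (8), the numbers $m_t=\mathbb E[\lambda\cdot K_{\min(t,\sigma)}]$ satisfy $m_{t+1}\le(1+C\eta)m_t$. Hence $m_t\le\|\lambda\|_1\sqrt\epsilon$ for $t\le T$. By (1) and (9), for small $\epsilon$,
$$\mathbb EK_{2,\sigma}\le(1+D\eta)\epsilon+O(\eta^2T\sqrt\epsilon)\le2\epsilon.$$
Markov's inequality now gives
$$\Pr(\sigma<T)\le Dm_T+2\epsilon/\eta\le O(\sqrt\epsilon)+\omega/4\le\omega/2.$$
By Proposition 2, player 2's shortfall is $\Omega(T)$.

*Case 2d: none of the above holds.* The planar fact and (S2) give $\mu\ge\mathbf 1$ that is nonpositive on $Q$. Put $\lambda'=\mu+D'\eta\nu$, first choosing the constant $D'$ large and then $\eta$ small. Let $s_1,s_2\le\eta$. A mode with $b\ne0$ satisfies
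$$\lambda'\cdot u\le s_1\eta\big(D'\nu\cdot b+|\lambda'\cdot d|\big)\le0,$$
and the case $c\ne0$ is symmetric. A free mode satisfies
$$\lambda'\cdot u=s_1s_2(\mu\cdot d+D'\eta\,\nu\cdot d)\le C\eta^3.$$
So $\lambda'$ is an $(\eta,C\eta^3)$-price, and $\mathcal L=\Omega(\epsilon^{-2})$. By Proposition 6, either the game is frozen or the rate is $\epsilon^{-2}$.

**All rates occur.** The price is bounded in the game where each player can give the other $1$ at no cost. Propositions 7, 8 and 9 supply every other rate except $\epsilon^{-1}\log(1/\epsilon)$.

For that rate, take a project game with two projects and these payoffs without betrayal. Player 1 receives $1$ if it joins project 1 and player 2 joins either project. Player 2, on joining project 2, receives $1$ if player 1 joins project 1 and $-1$ otherwise. All other such payoffs are zero, and $w=(1,1)$.

Each path is constant, or moves probability $s$ from abstention or betrayal to a project. So $b\in\{0,(-1,0)\}$ and $c\in\{0,(0,-1)\}$, and the only nonzero $d$ of a free mode is $(1,0)$. This is Case 2c. ∎

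## 8 Conclusion

We have found the limits of investing risk capital when every agent demands safety. In a finite game with observed mixed actions and a target that benefits everyone, the price of safety is at most logarithmic, lies between two powers of $1/\epsilon$, or is infinite. The sharp exponents $1/(2n-2)$ and $n(n-1)$ depend only on the number of agents. Since the lower bounds cover all policies, they cannot be avoided by a different training method or a different system of beliefs.

The upper bounds require the agents to know the game, agree on a schedule and observe mixed actions, and the resulting policies need not form an equilibrium. Our polynomial examples use exact payoff relations, such as transfers that conserve total payoff. Proposition 9 shows that perturbing such a relation can change the limiting rate. For a fixed $n\ge3$, it remains open which rates lie between the two extremes, and whether there are only finitely many.
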